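\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of familywise error control for sign-flip tests
in many generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Studies with many correlated responses are often analysed with one generalized
linear model per response. De Santis, Goeman, Davenport, Hemerik and Finos
showed that the max-$T$ method, applied to sign-flipped scores, asymptotically
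controls the familywise error rate in this setting. We give a short,
self-contained proof of their theorem. It covers the single-step and sequential
methods, effective and standardized scores, and misspecified variances.
Standardization, false hypotheses and stepping down are all handled by one
deterministic chain of inequalities, so no limit theory for standardized scores
is needed. What remains follows from the mean value theorem and the central
limit theorem.
\end{abstract}

\section{Introduction}

In transcriptomics and neuroimaging, one covariate is commonly tested against
many responses, each described by its own generalized linear model (GLM). The
responses are dependent and their variances are hard to model.
\citet{desantis2024} address both difficulties by flipping the signs of the
score contributions, with the same signs in every model, and passing the results
to the max-$T$ method of \citet{westfall1993}. Their main result (Theorem~5)
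is that this gives strong asymptotic control of the familywise error rate
(FWER).

Their argument first shows that the matrix of flipped statistics has a limit
with exchangeable rows. It then applies the procedure to this limit and
transfers the conclusion back. Besides the central limit theorem, it relies on
three results proved elsewhere. The first is that estimating the nuisance
parameters has a negligible effect, which \citet{hemerik2020} show by splitting
the sample according to sign and applying the theory of effective scores to each
part. The second is the asymptotic equivalence of standardized and effective
scores, taken from \citet{desantis2025}, who also treat misspecified variances.
The third is the validity of max-$T$ for exchangeable rows
\citep{goeman2010}. The transfer also needs some care, since the procedure is
discontinuous at ties and the statistics of false hypotheses typically diverge.

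The closest later work that we know is that of \citet{andreella2026} on
clustered linear models. They handle the nuisance parameters by a direct
second-moment computation. Their validity proof still passes through the limit
of the standardized matrix, and takes the asymptotic equivalence of the
denominators as a hypothesis (their Assumption~6). For strong control they refer
to closed testing. Separately, in order to compare two tests, they observe that
standardization can only increase the $p$-value (their Proposition~4).

In this paper we use the inequality behind that observation to prove validity
itself. Standardization enlarges the flipped scores relative to the observed
one, and false hypotheses enlarge the flipped maxima. An upper bound on the FWER
may therefore discard both before any limit is taken. A false rejection then
implies a single rank event for the unstandardized scores of the true
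hypotheses, and we only have to compute the probability of that event. The
second of the three imported results is no longer needed, and the other two are
replaced by a few lines each. An example in Section~\ref{sec:multi} shows that
the omitted result is not concealed in our assumptions: it can fail while they
hold.

The simplification lies in this reduction, and we do not claim the individual
tools as new. Lemma~\ref{lem:std} is the inequality of \citet{andreella2026}
just mentioned, and Lemma~\ref{lem:nuis} extends their second-moment computation
to nonlinear links. Similar expansions underlie the score bootstrap of
\citet{kline2012}. The covariance calculation for flipped sums is that of
\citet{hemerik2020} and \citet{desantis2024}. Looking at the first false
rejection is the standard treatment of step-down methods
\citep{romano2005,goeman2010,hemerik2026}. None of these results is used without
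proof. We cite only the Lindeberg--Feller theorem, Slutsky's lemma and the
continuous mapping theorem.

Section~\ref{sec:one} gives the model and two lemmas about a single response.
Section~\ref{sec:multi} proves the theorem, and Section~\ref{sec:concl}
concludes. Appendix~A collects complements on which the proof does not depend.

\section{One dependent variable}\label{sec:one}

Let $Y=(Y_1,\dots,Y_n)'$ be the response, $X$ the $n\times1$ covariate of
interest and $Z$ the $n\times q$ matrix of nuisance covariates, with rows $x_i$
and $z_i'$. The covariates are non-random and $q$ is fixed. We test
$H_0:\beta=\beta_0$ in the model $\E Y_i=h(x_i\beta+z_i'\gamma)$, where the
inverse link $h$ is monotone with non-zero derivative. Write $\gamma_0$ for the
true nuisance parameter, $\hat\gamma$ for its estimate under $H_0$, and
$\mu_i(\gamma)=h(x_i\beta_0+z_i'\gamma)$.

Let $D=\diag(d_i)$ with $d_i=h'(x_i\beta_0+z_i'\gamma_0)$, and let
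$V=\diag(v_i)$ contain positive working variances, which need not be the true
ones. Put
\[
W=DV^{-1}D,\qquad P=W^{1/2}Z(Z'WZ)^{-1}Z'W^{1/2},\qquad u=(I-P)W^{1/2}X .
\]
As in \citet{desantis2024}, the results are formulated for these non-random
matrices; Appendix~A treats estimated ones. Since $P$ is the orthogonal
projection onto the column space of $W^{1/2}Z$, and $DV^{-1/2}=\pm W^{1/2}$,
\begin{equation}\label{eq:orth}
Pu=0\qquad\text{and}\qquad Z'DV^{-1/2}u=0 .
\end{equation}

Fix the number of flips $w\ge2$. Let $g_1=(1,\dots,1)$, and let $g_2,\dots,g_w$
be uniform on $\{-1,1\}^n$, independent of each other and of the data. Write
$G_j=\diag(g_{j1},\dots,g_{jn})$. The score contributions and their flipped sums
are
\[
\nu_i(\gamma)=u_iv_i^{-1/2}\{Y_i-\mu_i(\gamma)\},\qquad
S^{*j}_{\gamma}=n^{-1/2}\sum_{i=1}^n g_{ji}\,\nu_i(\gamma).
\]
The $j$-th \emph{effective score} is $S^{*j}_{\hat\gamma}$. The $j$-th
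\emph{standardized score} is $S^{j}_{\hat\gamma}=S^{*j}_{\hat\gamma}/\sigma_j$,
where
\[
\sigma_j^2=n^{-1}u'G_j(I-P)G_ju=n^{-1}\|(I-P)G_ju\|^2 .
\]
If $\sigma_j=0$ we set $|S^j_{\hat\gamma}|=\infty$. This event has vanishing
probability, so the convention is immaterial (Appendix~A).

We assume the following when $H_0$ is true, writing $\nu_i=\nu_i(\gamma_0)$.

\begin{assumption}\label{a:mean}
The $Y_i$ are independent, $\E Y_i=\mu_i(\gamma_0)$, and $(X,Z)$ has full column
rank.
\end{assumption}

\begin{assumption}\label{a:lind}
The average $n^{-1}\sum_i\E\nu_i^2$ converges to a positive constant, and
$n^{-1}\sum_i\E[\nu_i^2\bm 1\{|\nu_i|>\epsilon\sqrt n\}]\to0$ for every
$\epsilon>0$.
\end{assumption}

\begin{assumption}\label{a:reg}
We have $\sqrt n(\hat\gamma-\gamma_0)=O_p(1)$. The functions $\nu_i(\cdot)$ are
differentiable on a fixed ball around $\gamma_0$, with
$n^{-2}\sum_i\|\nabla\nu_i(\gamma_0)\|^2\to0$ and $\omega_n(c/\sqrt n)\to0$ for
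every $c>0$, where
\[
\omega_n(r)=\frac1n\sum_{i=1}^n\ \sup_{\|\gamma-\gamma_0\|\le r}
\|\nabla\nu_i(\gamma)-\nabla\nu_i(\gamma_0)\| .
\]
\end{assumption}

This is the setting that \citet{desantis2024} adopt from \citet{desantis2025}.
Assumption~\ref{a:mean} is their correctly specified mean model, and
Assumption~\ref{a:lind} is their Lindeberg condition, taken at $\gamma_0$.
Assumption~\ref{a:reg} consists of the $\sqrt n$-consistency assumed by
\citet{hemerik2020} and a weak form of the usual regularity conditions, which
those papers assume without listing them. The gradients in it are non-random.
Appendix~A checks the conditions on them for continuously differentiable links,
with bounded or unbounded covariates.

The first lemma is all that we need to know about standardization.

\begin{lemma}\label{lem:std}
The number $\sigma_1$ is positive and non-random, and
$|S^j_{\hat\gamma}|\ge|S^{*j}_{\hat\gamma}|/\sigma_1$ for every $j$, with
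equality for $j=1$.
\end{lemma}

\begin{proof}
By \eqref{eq:orth}, $\sqrt n\,\sigma_1=\|u\|$, which is positive because $(X,Z)$
has full rank. A projection does not increase length, so
$\sqrt n\,\sigma_j\le\|G_ju\|=\|u\|$.
\end{proof}

The second lemma removes the estimate $\hat\gamma$. The true variances play no
role in it.

\begin{lemma}\label{lem:nuis}
Under $H_0$, we have $S^{*j}_{\hat\gamma}-S^{*j}_{\gamma_0}\to0$ in probability
for every $j$.
\end{lemma}

\begin{proof}
Let $\delta=\|\hat\gamma-\gamma_0\|$ and
$A_j=n^{-1}\sum_ig_{ji}\nabla\nu_i(\gamma_0)$. With probability tending to one,
$\hat\gamma$ lies in the ball of Assumption~\ref{a:reg}, and the mean value
theorem gives
\[
|S^{*j}_{\hat\gamma}-S^{*j}_{\gamma_0}|
\le\sqrt n\,\delta\,\{\|A_j\|+\omega_n(\delta)\}.
\]
Here $\sqrt n\,\delta=O_p(1)$, and $\omega_n(\delta)=o_p(1)$ because $\omega_n$
is non-decreasing. By \eqref{eq:orth}, $A_1=-n^{-1}Z'DV^{-1/2}u=0$. For $j\ge2$
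the signs are independent and centred, so
$\E\|A_j\|^2=n^{-2}\sum_i\|\nabla\nu_i(\gamma_0)\|^2\to0$.
\end{proof}

\section{Multiple dependent variables}\label{sec:multi}

Now take a fixed number $m$ of responses, with hypotheses
$H_l:\beta^l=\beta^l_0$. A superscript $l$ marks the quantities of the $l$-th
model, and all models use the same flips. The vectors $(Y_i^1,\dots,Y_i^m)$ are
independent across units $i$, with arbitrary dependence within a unit. Let $\N$
be the index set of the true hypotheses.
Assumptions~\ref{a:mean}--\ref{a:reg} are imposed for $l\in\N$ only. Fix
$\alpha\in(0,1)$, put $k=\lceil(1-\alpha)w\rceil$, and write $t_{(k)}$ for the
$k$-th smallest of any values $t_1,\dots,t_w$.

We use the Lindeberg--Feller theorem in the following form
\citep[Proposition~2.27]{vaart1998}. For each $n$, let $U_1,\dots,U_n$ be
independent centred vectors in $\R^p$. If $\sum_i\Cov(U_i)\to\Gamma$ and
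$\sum_i\E[\|U_i\|^2\bm 1\{\|U_i\|>\epsilon\}]\to0$ for every $\epsilon>0$, then
$\sum_iU_i$ converges in distribution to $N(0,\Gamma)$. The matrix $\Gamma$ may
be singular.

We begin with a global test based on effective scores.

\begin{theorem}\label{thm:global}
Let $\emptyset\ne L\subseteq\N$, and let $\lambda_l$, $l\in L$, be positive
non-random numbers that may depend on $n$. Put
$T_j=\max_{l\in L}\lambda_l|S^{*j,l}_{\hat\gamma}|$. Then
$\Prob(T_1>T_{(k)})\to\lfloor\alpha w\rfloor/w$.
\end{theorem}

\begin{proof}
Rescale so that $\max_l\lambda_l=1$. Let $\Sigma_n$ be the average over $i$ of
the covariance matrices of $(\nu_i^l)_{l\in L}$. Its diagonal entries have
positive finite limits, so it is bounded. It suffices to prove the claim along a
further subsequence of any given subsequence. We may thus suppose that
$\Sigma_n\to\Sigma$ and $\lambda_l\to\bar\lambda_l$, where
$\max_l\bar\lambda_l=1$.

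The vectors $U_i=n^{-1/2}(g_{ji}\nu_i^l)_{j\le w,\,l\in L}$, of dimension
$p=w|L|$, are independent and centred. We have
$\E(g_{ji}g_{j'i})=\bm 1\{j=j'\}$, also when $j=1$, and therefore
$\sum_i\Cov(U_i)=I_w\otimes\Sigma_n$. The Lindeberg condition follows from
Assumption~\ref{a:lind}, since considering the largest coordinate of
$x\in\R^p$ gives
\[
\|x\|^2\,\bm 1\{\|x\|>\epsilon\}\le
p\sum_{r=1}^p x_r^2\,\bm 1\{|x_r|>\epsilon/\sqrt p\}.
\]
Hence $\sum_iU_i=(S^{*j,l}_{\gamma_0})_{j,l}$ converges in distribution to a
matrix $(\xi_{jl})$ with independent $N(0,\Sigma)$ rows. By
Lemma~\ref{lem:nuis} and Slutsky's lemma, the $T_j$ converge jointly to the
i.i.d.\ variables $\bar T_j=\max_l\bar\lambda_l|\xi_{jl}|$.

Each $\bar T_j$ equals one of the finitely many atomless variables
$\bar\lambda_l|\xi_{jl}|$ with $\bar\lambda_l>0$, so it has no atoms. The
$\bar T_j$ are therefore almost surely distinct, and the rank of $\bar T_1$ is
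uniform on $\{1,\dots,w\}$. The function $\bm 1\{t_1>t_{(k)}\}$ is continuous
wherever the $t_j$ are distinct, so the continuous mapping theorem gives
\[
\Prob(T_1>T_{(k)})\to\Prob(\bar T_1>\bar T_{(k)})
=\frac{w-k}{w}=\frac{\lfloor\alpha w\rfloor}{w}.\qedhere
\]
\end{proof}

We next recall the procedures. Let $\bm M^n$ be the $w\times m$ matrix whose
entries $M_{jl}$ are either the effective scores $S^{*j,l}_{\hat\gamma}$ or the
standardized scores $S^{j,l}_{\hat\gamma}$. Given the index set $K$ of the
hypotheses not yet rejected, one step computes $m_j=\max_{l\in K}|M_{jl}|$ and
rejects every $H_l$, $l\in K$, with $|M_{1l}|>m_{(k)}$. The \emph{single-step}
max-$T$ method performs this step once, with $K=\{1,\dots,m\}$. The
\emph{sequential} method repeats it until nothing more is rejected. Let
${\rm FWER}_n$ be the probability of rejecting at least one true hypothesis.

The following is the main theorem of \citet{desantis2024}, with the attainable
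level made explicit.

\begin{theorem}\label{thm:fwer}
For any set $\N$ of true hypotheses, the single-step and sequential max-$T$
methods, with effective or with standardized scores, satisfy
\[
\limsup_{n\to\infty}{\rm FWER}_n\le\lfloor\alpha w\rfloor/w\le\alpha .
\]
\end{theorem}

\begin{proof}
We may assume $\N\neq\emptyset$. Define $T_j$ as in Theorem~\ref{thm:global}
with $L=\N$, taking $\lambda_l=1$ for effective scores and
$\lambda_l=1/\sigma_1^l$ for standardized scores. By Lemma~\ref{lem:std}, in
both cases $|M_{jl}|\ge\lambda_l|S^{*j,l}_{\hat\gamma}|$ for $l\in\N$, with
equality for $j=1$.

Suppose that a true hypothesis is rejected, and consider the first step at which
this happens, say to $H_l$. At that step $K\supseteq\N$, so $m_j\ge T_j$ for
every $j$. Consequently
\begin{equation}\label{eq:chain}
T_1\ \ge\ |M_{1l}|\ >\ m_{(k)}\ \ge\ T_{(k)} .
\end{equation}
Thus ${\rm FWER}_n\le\Prob(T_1>T_{(k)})$ for every $n$, and
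Theorem~\ref{thm:global} applies.
\end{proof}

The first bound is attained in the limit when all hypotheses are true and
effective scores are used, since a false rejection is then exactly the event
$T_1>T_{(k)}$.

The proof never shows that the standardized rows are asymptotically
exchangeable, and under our assumptions they need not be. Take the identity
link, $V=I$, $\beta_0=0$ and
\[
X=(\sqrt n,-\sqrt n,1,\dots,1)',\qquad Z=(1,1,0,\dots,0)',
\]
with independent $Y_i\sim N(z_i\gamma_0,x_i^{-2})$. Then $u=X$, the $\nu_i$ are
standard normal, and the least squares estimate $\hat\gamma=(Y_1+Y_2)/2$ has
variance $1/(2n)$. Also $\sum_i\|\nabla\nu_i(\gamma_0)\|^2=2n$ and $\omega_n=0$,
so Assumptions~\ref{a:mean}--\ref{a:reg} hold. However, $\sigma_1^2=3-2/n$,
whereas $\sigma_j^2=1-2/n$ whenever $g_{j1}\ne g_{j2}$. The observed
standardized score tends to $N(0,1/3)$, and each flipped one tends to an equal
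mixture of $N(0,1/3)$ and $N(0,1)$. Theorem~\ref{thm:fwer} applies to such
responses all the same.

\section{Conclusion}\label{sec:concl}

Strong FWER control by the sign-flip max-$T$ method reduces, through
\eqref{eq:chain}, to the rank of one variable among $w$ asymptotically
independent copies. The reduction holds for every sample size. It requires no
limit for the standardizing factors and no assumption on the models whose
hypotheses are false. The correlation matrix of the scores may be singular and
need not converge.

As in the original theorem, $m$ and $w$ are fixed while $n$ grows. The procedure
is unchanged, and we refer to the simulations of \citet{desantis2024} for its
behaviour in small samples.

\begin{thebibliography}{99}

\bibitem[Andreella and Finos(2026)]{andreella2026}
A.~Andreella and L.~Finos. Standardized sign-flipping score tests for fixed
effects in multivariate clustered data. arXiv:2604.27907, 2026.

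\bibitem[De~Santis et~al.(2024)]{desantis2024}
R.~De~Santis, J.~J. Goeman, S.~Davenport, J.~Hemerik, and L.~Finos.
Permutation-based multiple testing when fitting many generalized linear models.
arXiv:2403.02065, 2024.

\bibitem[De~Santis et~al.(2025)]{desantis2025}
R.~De~Santis, J.~J. Goeman, J.~Hemerik, S.~Davenport, and L.~Finos. Inference in
generalized linear models with robustness to misspecified variances.
\emph{Journal of the American Statistical Association}, 2025.
doi:10.1080/01621459.2025.2491775. Preprint arXiv:2209.13918, 2022.

\bibitem[Goeman and Solari(2010)]{goeman2010}
J.~J. Goeman and A.~Solari. The sequential rejection principle of familywise
error control. \emph{The Annals of Statistics}, 38:3782--3810, 2010.

\bibitem[Hemerik(2026)]{hemerik2026}
J.~Hemerik. Multiple testing. arXiv:2606.26781, 2026.

\bibitem[Hemerik et~al.(2020)]{hemerik2020}
J.~Hemerik, J.~J. Goeman, and L.~Finos. Robust testing in generalized linear
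models by sign flipping score contributions. \emph{Journal of the Royal
Statistical Society, Series B}, 82:841--864, 2020.

\bibitem[Kline and Santos(2012)]{kline2012}
P.~Kline and A.~Santos. A score based approach to wild bootstrap inference.
\emph{Journal of Econometric Methods}, 1:23--41, 2012.

\bibitem[Odlyzko(1988)]{odlyzko1988}
A.~M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors.
\emph{Journal of Combinatorial Theory, Series A}, 47:124--133, 1988.

\bibitem[Romano and Wolf(2005)]{romano2005}
J.~P. Romano and M.~Wolf. Exact and approximate stepdown methods for multiple
hypothesis testing. \emph{Journal of the American Statistical Association},
100:94--108, 2005.

\bibitem[van~der Vaart(1998)]{vaart1998}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press,
1998.

\bibitem[Westfall and Young(1993)]{westfall1993}
P.~H. Westfall and S.~S. Young. \emph{Resampling-Based Multiple Testing}. Wiley,
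1993.

\end{thebibliography}

\section*{Appendix A}

\paragraph{The gradient conditions in regular models.}
Suppose that $h'$ is continuous and that $n^{-1}(X,Z)'W(X,Z)$ has a positive
definite limit. Then $b=(Z'WZ)^{-1}Z'WX$ is bounded, and
\[
\nabla\nu_i(\gamma)=-d_iv_i^{-1}(x_i-z_i'b)\,h'(x_i\beta_0+z_i'\gamma)\,z_i .
\]
First let the covariates and the $v_i^{-1}$ be bounded, with the linear
predictors in a compact subset of the open domain of $h$. The gradients are then
uniformly bounded and equicontinuous near $\gamma_0$, which gives both gradient
conditions of Assumption~\ref{a:reg}.

Alternatively, let $(x_i,z_i,v_i)$ be a realization of an i.i.d.\ sequence such
that, for some $r_0>0$,
\[
B_i=|d_i|\,v_i^{-1}\,(x_i^2+\|z_i\|^2)
\sup_{\|\gamma-\gamma_0\|\le r_0}|h'(x_i\beta_0+z_i'\gamma)|
\]
has finite mean. The gradients are bounded by a constant times $B_i$. Almost
surely, $n^{-2}\sum_iB_i^2\le(\max_iB_i/n)(\sum_iB_i/n)\to0$. The strong law of
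large numbers and dominated convergence give
$\lim_{r\downarrow0}\limsup_n\omega_n(r)=0$. Both conditions thus hold for
almost every realization.

\paragraph{Zero denominators.}
Let $s$ be the number of non-zero entries of $u$. Assumption~\ref{a:lind}
implies $\max_i\E\nu_i^2/n\to0$, and hence $s\to\infty$. For $j\ge2$, the vector
$G_ju$ is uniform on $2^s$ points, and $\sigma_j=0$ means that it lies in the
$q$-dimensional range of $P$. Points of that subspace are determined by $q$
suitable coordinates, so $\Prob(\sigma_j=0)\le2^{q-s}\to0$. This counting
argument is due to \citet{odlyzko1988}. The proof of Theorem~\ref{thm:fwer} uses
the convention only for true hypotheses, so any other convention gives the same
result.

\paragraph{Estimated weights.}
Let $D$ and $V$ be known functions of $\theta=(\gamma,\tau)$, where $\tau$
parametrizes a possibly wrong dispersion model of fixed dimension, and let the
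scores be computed at $\hat\theta$. Put
$\nu_i(\theta)=u_i(\theta)v_i(\theta)^{-1/2}\{Y_i-\mu_i(\gamma)\}$. Impose the
assumptions with $\theta$ in place of $\gamma$, at a point
$\theta_0=(\gamma_0,\tau_0)$. The gradients are now random, so we require
$n^{-2}\sum_i\E\|\nabla\nu_i(\theta_0)\|^2\to0$ and
$\omega_n(c/\sqrt n)=o_p(1)$. Suppose also that the effective information is
estimated consistently, that is,
$\sigma_1(\hat\theta)/\sigma_1(\theta_0)\to1$ in probability.

Then Theorem~\ref{thm:fwer} still holds. The inequality of Lemma~\ref{lem:std}
is true at every $\theta$, which gives \eqref{eq:chain}. In
Lemma~\ref{lem:nuis}, the derivative of $u_iv_i^{-1/2}$ multiplies a centred
residual, so $\E A_1=0$ by \eqref{eq:orth}. Each $A_j$ is therefore a centred
sum of independent terms, and
$\E\|A_j\|^2\le n^{-2}\sum_i\E\|\nabla\nu_i(\theta_0)\|^2\to0$. Finally, the
$\lambda_l$ acquire factors $1+o_p(1)$, which Slutsky's lemma absorbs in the
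proof of Theorem~\ref{thm:global}.

\paragraph{Other combining functions.}
Theorem~4 of \citet{desantis2024} concerns global tests in which the maximum is
replaced by a non-decreasing function $\psi$. Its exact limit needs a condition
on $\psi$, since a constant $\psi$ never rejects. For completeness we prove the
following version. The conditions on $\sigma_1^l$ and $P^l$ hold in both regular
settings above.

\begin{proposition}
Let $\emptyset\ne L\subseteq\N$, let $\psi:[0,\infty)^L\to\R$ be measurable and
non-decreasing in each argument, and put $T_j=\psi((|M_{jl}|)_{l\in L})$. For
standardized scores, suppose that $\sigma_1^l$ is bounded away from $0$ and
$\infty$ and that $\max_iP^l_{ii}\to0$, for $l\in L$. Then
$\limsup_n\Prob(T_1>T_{(k)})\le\lfloor\alpha w\rfloor/w$. The probability
converges to this bound if $\psi(x)<\psi(y)$ whenever $x_l<y_l$ for all $l$.
\end{proposition}

\begin{proof}
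In the standardized case, for each model and each $j\ge2$,
\[
\E\,|1-\sigma_j^2/\sigma_1^2|=\frac{\E\|PG_ju\|^2}{\|u\|^2}
=\frac{\sum_iu_i^2P_{ii}}{\|u\|^2}\to0 .
\]
In either case, passing to subsequences as in Theorem~\ref{thm:global}, the rows
$(M_{jl})_{l\in L}$ converge jointly to i.i.d.\ centred normal vectors $\xi_j$
with positive variances. Write $|\xi_j|=R_je_j$, with absolute values taken
coordinatewise, where $R_j$ has a chi distribution and is independent of
$e_j\in(0,\infty)^L$.

Let $C$ be the set of pairs $(x,y)$ of positive vectors with $\psi(x)>\psi(y)$.
If a positive pair $(x,y)$ is in the closure of $C$, then by monotonicity
$(tx,y/t)$ is in the interior of $C$ for every $t>1$. Each curve
$t\mapsto(tx,y/t)$ thus meets the boundary of $C$ at most once. For $j\ge2$,
given $e_1$, $e_j$ and $R_1R_j$, the pair $(|\xi_1|,|\xi_j|)$ has an atomless law
on one such curve. It therefore avoids the boundary almost surely.

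Rejection is determined by the events $T_1>T_j$, so its probability converges to
that for the i.i.d.\ values $\psi(|\xi_j|)$. At most $w-k$ of these exceed their
$k$-th smallest, and symmetry gives the bound. Under the strict condition,
$r\mapsto\psi(re_j)$ is injective, so ties have probability zero and the bound
is attained.
\end{proof}

\end{document}
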